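# Estimation of a non-constant conditional tail index when a fixed fraction of outliers sees the covariate through noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a conditional Pareto-type response that satisfies a uniform second order condition with exponent $\beta$. Its tail index is $s$-Hölder ($s\le1$) and bounded away from the constant functions, and the covariate has a density bounded above and below on $[0,1]^p$. Each response is replaced, with probability up to a fixed $\epsilon\in(0,1)$, by an outlier. The replacement mechanism is arbitrary, except that it observes only the covariate plus independent noise. For Gaussian noise of variance $\sigma_n^2$ there is a dichotomy. If $\sigma_n^2\ln n\to\infty$, the minimax uniform risk is $n^{-1/(2+2/\beta+p/s)+o(1)}$, as for outliers that ignore the covariate, and an explicit estimator comes arbitrarily close to this exponent. Otherwise no estimator is uniformly consistent, once the constant defining the model is large enough. If the noise is a fixed normal scale mixture, uniform consistency is possible for all values of that constant if and only if its characteristic function is not bounded below by an exponential.

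**AMS Subject Classifications:** 62G32, 62G35, 62G20, 62C20.

**Keywords:** Pareto-type distribution, conditional tail index, contamination, minimax rate, polynomial extrapolation.

## 1 Introduction

A tail index is learned from the largest observations in a sample, which is also where gross errors tend to be found. For clean data the optimal rates of estimation are known; see Hall and Welsh (1984), Drees (1998) and Carpentier and Kim (2015). We ask whether consistent estimation remains possible when a fixed proportion of the data, be it 5% or 95%, consists of outliers of unknown distribution, and a random covariate $X$ is recorded with the response.

The clean response has a conditional Pareto-type tail with index $\gamma(x)>0$ if its survival function given $X=x$ is
$$\bar F(y;x)=y^{-1/\gamma(x)}\ell_F(y;x),\tag{1}$$
with $\ell_F(\cdot;x)$ slowly varying. Kernel estimators of $\gamma(x)$ were studied by Daouia *et al.* (2011). Robust estimators without covariates were proposed by Vandewalle *et al.* (2007) and Kim and Lee (2008). Dierckx, Goegebeur and Guillou (2014) joined the two themes in a local, bias-corrected, minimum density power divergence estimator. Their limit theory concerns clean data. Robustness is examined by simulation from
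$$(1-\epsilon)\bar F(y;x)+\epsilon\bar Q(y;x),\tag{2}$$
with $\epsilon=0.01$ or $0.05$ and $Q$ a Pareto law of index 2. This mixture has tail index 2 at every $x$. Hence any estimator that is consistent for the tail index of the sampled law tends to 2, and not to $\gamma(x)$.

The rate guarantees for contaminated tails that we know of, such as those of Bhattacharya *et al.* (2017), require a vanishing proportion of outliers. This is unavoidable if $Q$ is unrestricted, since the model of Huber (1964) cannot separate laws within total variation distance $\epsilon/(1-\epsilon)$; see Chen *et al.* (2018).

We show that, when $\gamma$ is not constant, this obstruction requires the outliers to know the covariate very precisely. Let both the decision to corrupt a response and the law of the outlier depend arbitrarily on $X+\xi$, where $\xi$ is independent noise, but not on the clean response. Under the conditions of Section 2, and for fixed $\epsilon\in(0,1)$, we prove the following.

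- If $\xi$ is Gaussian with variance $\sigma_n^2$ and $\sigma_n^2\ln n\to\infty$, the minimax risk is $n^{-1/(2+2/\beta+p/s)+o(1)}$. For clean data the exponent is $1/(2+1/\beta+p/s)$. Any fixed fraction of outliers therefore costs exactly a halving of the second order exponent.
- If $\sigma_n^2\ln n\not\to\infty$, uniform consistency fails when the constant $M$ defining the model is large.
- Among fixed normal scale mixtures, we determine exactly which noise laws allow uniform consistency for all $M$. Symmetric stable noise of index greater than one does. Cauchy, logistic and Laplace noise do not.

The reason is that $y^{-1/\gamma(x)}$ changes by powers of $y$ as $x$ moves. After Gaussian smoothing, the contribution of the outliers is within $1/n$ of a polynomial in $x$ of degree $o(\ln n)$. The maxima of such a polynomial over two fixed cubes agree up to a factor $n^{o(1)}$, so it cannot follow these changes at thresholds that are powers of $n$. Our estimator turns this into an iteration between two covariate regions and two thresholds.

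The noise model lies between oblivious and covariate-dependent contamination, in the spirit of smoothed analysis (Spielman and Teng, 2004). For linear regression, these two extremes are treated by Bhatia *et al.* (2017) and Diakonikolas *et al.* (2026), respectively. The closest identification results concern mixtures. Jochmans *et al.* (2017) use tail dominance between two components that do not depend on the covariate, and Kitamura and Laage (2018) use components that the covariate shifts. Here the outlier law has neither structure, and no ordering of tails is assumed. We borrow ratios of exceedance counts at thresholds $e^k$ from Carpentier and Kim (2015), extrapolation by polynomials of logarithmic degree from numerical analysis (Demanet and Townsend, 2019), and a Hankel determinant from Prony's method.

Section 2 introduces the estimator and derives its rate. Section 3 gives the lower bounds and the two dichotomies, and returns to the simulation model (2). Proofs are collected in the appendix.

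## 2 Estimation procedure and asymptotic properties

Fix an integer $p\ge1$ and constants $\beta>0$, $s\in(0,1]$ and $M\ge8$. Let $\mathcal X=[0,1]^p$. We write $|x|$ for the maximum norm, $\|f\|=\sup_{\mathcal X}|f|$, and $\lambda=1/\gamma$. The degree of a polynomial is its total degree.

**Condition $(\mathcal R)$.** *There is a measurable $C_F:\mathcal X\to[1/M,M]$ such that*
$$\left|\frac{\bar F(y;x)}{C_F(x)y^{-\lambda(x)}}-1\right|\le My^{-\beta\lambda(x)},\qquad y\ge1,\ x\in\mathcal X.$$

This is a uniform second order condition, with $\beta$ in the role of $|\rho|$. No continuity of $C_F$ is required.

**Assumption $(\mathcal H)$.** *We have $1/M\le\lambda\le M$, $|\lambda(x)-\lambda(x')|\le M|x-x'|^s$, and $\max\lambda-\min\lambda\ge1/M$.*

**Assumption $(\mathcal B)$.** *The covariate has a density $b$ on $\mathcal X$ with $1/M\le b\le M$.*

We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)$ with
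$$\mathbb P(Y>y\mid X=x)=(1-w(x))\bar F(y;x)+\bar G(y;x),\qquad \bar G(y;x)=w(x)\bar Q(y;x).\tag{3}$$
Here $Q$ is a probability kernel and $0\le w\le\epsilon\le1-1/M$. All these objects, including $\epsilon$, may depend on $n$.

Let $\xi$ be a random vector in $\mathbb R^p$, independent of the clean pair. We speak of *$\xi$-contamination* if the response is replaced with probability $w_0(X+\xi)$ by a draw from $Q_0(\cdot;X+\xi)$. The measurable function $w_0:\mathbb R^p\to[0,\epsilon]$ and the kernel $Q_0$ are arbitrary. Then (3) holds with
$$\bar G(y;x)=\mathbb E\big[w_0(x+\xi)\bar Q_0(y;x+\xi)\big].$$
The upper bound needs only the following property.

**Assumption $(\mathcal G_\theta)$.** *For every $y\ge M$ there is a polynomial $P$ of degree at most $\theta\ln n$ with $\|\bar G(y;\cdot)-P\|\le1/n$.*

Let $\chi$ be the characteristic function of the first coordinate of $\xi$. We call $\xi$ a normal scale mixture if $\xi=\sqrt VZ$, with $Z\sim N_p(0,I)$ independent of $V\ge0$. In that case $\chi(\omega)=\mathbb Ee^{-V\omega^2/2}$.

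**Lemma 1** *For every $\theta>0$ there is $c_\theta>0$ with the following property. If $n\ge2$, $\xi$ is a normal scale mixture and $\chi(c_\theta\ln n)\le n^{-3}$, then every $\xi$-contamination satisfies $(\mathcal G_\theta)$.*

Define the target rate and the associated tail level by
$$\Delta=\Delta_n:=n^{-\frac1{2+1/\beta+p/s}}\vee(\epsilon/n)^{\frac1{2+2/\beta+p/s}},\qquad t:=\Delta^{1/\beta},\qquad\ell:=\ln(1/t).$$
For some $c>0$ not depending on $n$ or $\epsilon$,
$$n\Delta^{2+p/s}t^2=t\vee\epsilon,\qquad c\ln n\le\ell\le\ln n.\tag{4}$$

Let $h$ be the largest number $2^{-j}$ not exceeding $\Delta^{1/s}$. Partition $\mathcal X$ into dyadic cubes $A$ of side $h$, called *cells*, with centres $x_A$. Let $N_A$ be the number of $X_i$ in $A$, and put
$$\langle f\rangle_A:=\frac1{N_A}\sum_{X_i\in A}f(X_i),\qquad\widehat H_A(k):=\frac1{N_A}\sum_{X_i\in A}\mathbf 1\{Y_i>e^k\},$$
for $k\in\mathcal K:=\mathbb N\cap[\ell/(4M),4M\ell]$.

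Let $\Theta=[M^{-3},M^3]\times[1/(2M),2M]$. A *fit of degree $d$ and tolerance $W$* consists of pairs $(a_A,\lambda_A)\in\Theta$ and polynomials $(P_k)_{k\in\mathcal K}$ of degree at most $d$ such that, for all cells $A,A'$ and all $k\in\mathcal K$,
$$\big|\widehat H_A(k)-a_Ae^{-\lambda_Ak}-\langle P_k\rangle_A\big|\le W\big(e^{-\lambda_Ak}\vee t\big)^{1+\beta},\tag{5}$$
$$|\lambda_A-\lambda_{A'}|\le M|x_A-x_{A'}|^s+\frac1{\ln n},\qquad\max_A\lambda_A-\min_A\lambda_A\ge\frac1{2M}.\tag{6}$$

**Lemma 2** *Assume $(\mathcal R)$, $(\mathcal H)$, $(\mathcal B)$ and $(\mathcal G_\theta)$. For $n\ge n_0(p,\beta,s,M)$, with probability at least $1-1/n$, no cell is empty and there is a fit of degree $\theta\ln n$ and tolerance $(\ln n)^{p+2}$ in which $\lambda_A=\lambda(x_A)$ for all $A$.*

The next two results are deterministic. They hold for any array $\widehat H$, and with $\langle\cdot\rangle_A$ the mean under any probability measure on $A$.

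**Lemma 3** *Let $f$ be a polynomial of degree at most $d$, and let $B\subset\mathcal X$ be a cube of side $r$. Then*
$$\|f\|\le(4/r)^d\sup_B|f|,\qquad|f(x)-f(x')|\le2pd^2|x-x'|\,\|f\|\quad(x,x'\in\mathcal X).\tag{7}$$
*If $B$ is a union of cells and $4pd^2h(4/r)^d\le1$, then*
$$\|f\|\le2(4/r)^d\max_{A\subset B}|\langle f\rangle_A|.\tag{8}$$

The polynomials in a fit are unrelated across thresholds, and may be far larger than the Pareto term. The following theorem shows that they nevertheless leave almost no freedom in that term.

**Theorem 1** *For every $\eta>0$ there are $\theta>0$ and $n_0$, depending only on $(\eta,p,\beta,s,M)$, such that for $n\ge n_0$ any two fits of degree $\theta\ln n$ and tolerance $n^\theta$ to the same array satisfy*
$$\max_A\big(|a_A-a'_A|+|\lambda_A-\lambda'_A|\big)\le\Delta_nn^\eta.$$

It remains to find a fit. Choose a tuning constant $\tau\in(0,1/M]$ and set $d=\lfloor\tau^3\ln n\rfloor$. Let $r$ be the largest number $2^{-j}$ with $Mr^s\le\tau^2/16$, and call the dyadic cubes of side $r$ *blocks*. For a block $B$ and numbers $(y_A)_{A\subset B}$, let $\Pi_B(y_A)$ be a polynomial $P$ of degree at most $d$ that minimizes $\max_{A\subset B}|y_A-\langle P\rangle_A|$. This is a linear program. Ties are always broken by a fixed measurable rule.

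Suppose that the cells of a block $B$ carry current guesses $S_A(\cdot)$ of their Pareto terms. A *transfer from $B$ to $B'$ at level $k$* first computes
$$\widetilde P_j=\Pi_B\big(\widehat H_A(j)-S_A(j)\big),\qquad j=k,k+1.$$
For each $A\subset B'$, it then takes as $S_A(\cdot)$ the geometric sequence that equals $\widehat H_A(j)-\langle\widetilde P_j\rangle_A$ at $j=k,k+1$. The transfer fails if one of these values is not positive.

For each ordered pair of distinct blocks $(B_1,B_2)$ and each integer $k_2\in[\ell/(2M),2M\ell]$, put $k_1=\lfloor(1-\tau)k_2\rfloor$ and build a candidate as follows.

1. Start from $S_A\equiv0$ for $A\subset B_1$.
2. Repeat $\lceil\ln n\rceil$ times: transfer from $B_1$ to $B_2$ at level $k_2$, then from $B_2$ to $B_1$ at level $k_1$.
3. Put $P_k=\Pi_{B_1}(\widehat H_A(k)-S_A(k))$ for $k\in\mathcal K$.
4. In every cell of $\mathcal X$, choose $(a_A,\lambda_A)\in\Theta\cap n^{-1}\mathbb Z^2$ so that (5) holds in that cell with the smallest possible $W$.

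Among the candidates with no failed transfer that satisfy (6), select one of smallest tolerance, and set $\hat\gamma_n(x)=1/\lambda_A$ for $x\in A$. If there is no such candidate, or a cell is empty, set $\hat\gamma_n\equiv1$.

For fixed $\tau$, this takes $O(\ln^2n)$ linear programs, each with $O(\ln^pn)$ variables and $O(n)$ constraints, and polynomially many further operations. The procedure uses $\beta$, $s$, $M$ and the upper bound $\epsilon$. It uses neither the outlier law nor the law of $\xi$.

**Theorem 2** *For every $\eta>0$ there is $\tau_0=\tau_0(\eta,p,\beta,s,M)>0$ such that, for each fixed $\tau\le\tau_0$ and all large $n$,*
$$\mathbb E\|\hat\gamma_n-\gamma\|\le\Delta_nn^\eta,$$
*uniformly over $\epsilon\in[0,1-1/M]$ and all models (3) that satisfy $(\mathcal R)$, $(\mathcal H)$, $(\mathcal B)$ and $(\mathcal G_{\tau^3})$.*

The method also handles outliers whose covariates are chosen freely and then recorded with a Gaussian error.

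**Proposition 1** *Suppose that each observation is, with a constant probability $1-w\ge1-\epsilon$, a clean pair satisfying $(\mathcal R)$, $(\mathcal H)$ and $(\mathcal B)$. Otherwise it is $(\widetilde X+\sigma_nZ,\widetilde Y)$, where $(\widetilde X,\widetilde Y)$ has an arbitrary law and is independent of $Z\sim N_p(0,I)$. Replace $N_A$ by $nh^p$ in $\widehat H_A$, let $\langle\cdot\rangle_A$ be the Lebesgue mean, and drop the rule about empty cells. If $\sigma_n^2\ln n\to\infty$, the bound of Theorem 2 holds for this estimator.*

## 3 Optimality and the noise threshold

Define
$$R_n:=\inf_{\tilde\gamma}\sup\mathbb E\|\tilde\gamma-\gamma\|.$$
The supremum is over all clean models satisfying $(\mathcal R)$, $(\mathcal H)$ and $(\mathcal B)$, and all $\xi$-contaminations with bound $\epsilon\le1-1/M$. The infimum is over all estimators, which may use the law of $\xi$. Both lower bounds below also hold for the error at any single point of $\mathcal X$.

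**Theorem 3** *There is $c=c(p,\beta)>0$ such that $R_n\ge c\Delta_n$ for all $n\ge2$ and every $\xi$. This remains true if $w\equiv\epsilon$ and the outliers follow a suitable known law that does not depend on $x$.*

**Theorem 4** *Let $\epsilon>0$, $n\ge2$ and $\alpha\ge0$. Suppose that $|\chi(j)|\ge e^{-\alpha j}$ for all integers $1\le j\le\ln n$, and that $\nu:=e^{\alpha+4}/M\le1/4$. Then, with $c_\beta=\min(\beta/2,1/16)$,*
$$R_n\ge\tfrac14c_\beta\,\epsilon^{\beta/(1+\beta-\nu)}.$$
*If the bound on $\chi$ holds for all $j\ge1$, there are two admissible models with the same law of $(X,Y)$ whose tail indices differ at every $x$.*

Combining these bounds with Theorem 2 gives our main conclusions.

**Corollary 1** *Let $\epsilon\in(0,1)$ be fixed and $\xi\sim N_p(0,\sigma_n^2I)$.*

*(i) If $\sigma_n^2\ln n\to\infty$, then for every $M\ge8\vee(1-\epsilon)^{-1}$,*
$$R_n=n^{-\frac1{2+2/\beta+p/s}+o(1)}.\tag{9}$$

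*(ii) Otherwise $\limsup_nR_n>0$ for all sufficiently large $M$.*

**Corollary 2** *Let $\epsilon\in(0,1)$ be fixed, and let $\xi$ be a normal scale mixture that does not depend on $n$. Then $R_n\to0$ for every $M\ge8\vee(1-\epsilon)^{-1}$ if and only if*
$$\liminf_{\omega\to\infty}\omega^{-1}\ln\chi(\omega)=-\infty.\tag{10}$$
*If (10) holds as a limit, then (9) holds. If (10) fails, $\gamma$ is not identifiable for sufficiently large $M$.*

Some variation of $\gamma$ is indispensable. If the last requirement in $(\mathcal H)$ is dropped, identifiability fails even for outliers independent of $X$; see the end of the proof of Theorem 4.

We return to the simulation model of Dierckx *et al.* (2014), with a covariate on $[0,1]$ satisfying $(\mathcal B)$. There $\bar F(y;x)=(1+y^{1/\gamma(x)})^{-1}$, and $\gamma$ is a non-constant entire function that is positive on $[0,1]$. Thus $(\mathcal R)$ and $(\mathcal H)$ hold with $\beta=s=p=1$ and $M$ large. Above a fixed level, the outliers contribute
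$$\bar G(y;x)=\text{const}\cdot\epsilon\,9999^{\gamma(x)/2}y^{-1/2}.$$
This is entire in $x$, so its Taylor polynomials converge faster than any geometric sequence. Hence, for $M$ large, $(\mathcal G_\theta)$ holds for each $\theta>0$ and all large $n$. By Theorem 2, the clean tail index in that model can be estimated uniformly at rate $n^{-1/5+\eta}$, for any $\eta>0$ and any fixed $\epsilon<1$.

These results are asymptotic. We have not determined the factor $n^{o(1)}$ in (9), we do not adapt to $(\beta,s)$, and we make no claim about performance at moderate sample sizes.

## Appendix

Constants $c,C>0$ depend only on $(p,\beta,s,M)$ and may change from line to line.

### Proof of Lemma 1

Let $g:\mathbb R^p\to[0,1]$ be measurable and $g_v(x)=\mathbb Eg(x+\sqrt vZ)$ for $v>0$. The $m$th derivative of $g_v$ along a Euclidean unit vector $u$ is
$$v^{-m/2}\,\mathbb E\big[g(x+\sqrt vZ)\,\mathrm{He}_m(u\cdot Z)\big],$$
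where $\mathrm{He}_m$ is the Hermite polynomial. By the Cauchy–Schwarz inequality this is at most $v^{-m/2}\sqrt{m!}$ in absolute value. The Taylor polynomial $T_v$ of degree $m-1$ at the origin therefore satisfies
$$\|g_v-T_v\|\le\frac{(p/v)^{m/2}}{\sqrt{m!}}\le\Big(\frac{ep}{mv}\Big)^{m/2}.\tag{11}$$

Take $m=\lfloor\theta\ln n\rfloor+1$ and $K=pe^{1+4/\theta}/\theta$. For $v\ge v_n:=K/\ln n$, the right side of (11) is at most $n^{-2}$. With $c_\theta=\sqrt{2/K}$, Markov's inequality gives
$$\mathbb P(V<v_n)\le e^{v_nc_\theta^2\ln^2n/2}\chi(c_\theta\ln n)=n\,\chi(c_\theta\ln n)\le n^{-2}.$$
Apply this to $g=w_0\bar Q_0(y;\cdot)$. The polynomial $\mathbb E[T_V\mathbf 1\{V\ge v_n\}]$ is then within $2n^{-2}\le1/n$ of $\bar G(y;\cdot)$. ∎

### Proof of Lemma 2

By (4), $nh^p\ge2^{-p}(t\vee\epsilon)/(\Delta t)^2\ge cn^c$. For large $n$ there are thus at most $n$ cells. By Chernoff's bound, with probability at least $1-1/(2n)$ all of them satisfy $N_A\ge nh^p/(2M)$, and so
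$$1/N_A\le C\Delta^2t^2/(t\vee\epsilon).\tag{12}$$
We condition on covariates with this property.

Put $\lambda_A=\lambda(x_A)$ and $a_A=\langle(1-w)C_F\rangle_A\in[M^{-2},M]$. Let $P_k$ be the polynomial given by $(\mathcal G_\theta)$ at $y=e^k$, which exceeds $M$ for large $n$. Condition (6) follows from $(\mathcal H)$.

Fix $A$ and $k\in\mathcal K$, and write $m=e^{-\lambda_Ak}\vee t$. By (4) and $\Delta=t^\beta$,
$$1/n\le\Delta t\le\Delta m\le m^{1+\beta}.$$
For $x\in A$ we have $|\lambda(x)-\lambda_A|k\le C\ell\Delta=o(1)$. By $(\mathcal R)$, the conditional mean $H$ of $\widehat H_A(k)$ therefore satisfies $H\le Cm+\epsilon$ and
$$|H-a_Ae^{-\lambda_Ak}-\langle P_k\rangle_A|\le C\ell\Delta m+Cm^{1+\beta}+1/n\le C\ell m^{1+\beta}.$$

By (12), $H/N_A\le C\Delta^2m^2$ and $1/N_A\le C\Delta m$. Bernstein's inequality gives, with probability at least $1-2n^{-4}$,
$$|\widehat H_A(k)-H|\le C\Big(\sqrt{H\ln n/N_A}+\ln n/N_A\Big)\le C(\ln n)\,m^{1+\beta}.$$
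A union bound over $A$ and $k$ completes the proof. ∎

### Proof of Lemma 3

Let $q$ be a univariate polynomial of degree at most $d$, bounded by 1 on $[-1,1]$. The inequalities of Chebyshev and Markov state that $|q(u)|\le(2|u|)^d$ for $|u|\ge1$, and $|q'|\le d^2$ on $[-1,1]$; see Borwein and Erdélyi (1995, Chapter 5).

Let $x_B$ be the centre of $B$. Apply the first inequality to $u\mapsto f(x_B+ur(x-x_B)/2)$ at $u=2/r$, and the second along coordinate lines. This gives (7). It follows that
$$\|f\|\le(4/r)^d\Big(\max_{A\subset B}|\langle f\rangle_A|+2pd^2h\|f\|\Big),$$
which gives (8). ∎

### Proof of Theorem 1

We start with an inequality for two exponentials. For $(a,\lambda),(a',\lambda')\in\Theta$, let
$$D(k)=ae^{-\lambda k}-a'e^{-\lambda'k},\qquad\mu=\lambda\wedge\lambda',\qquad\delta=|a-a'|+|\lambda-\lambda'|.$$
Then, for $k\ge1$,
$$(Ck)^{-1}\delta e^{-\mu k}\le|D(k)|+|D(k+1)|\le Ck\,\delta e^{-\mu k}.\tag{13}$$
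Indeed, suppose $\lambda\le\lambda'$ and put $q=e^{\lambda-\lambda'}$, so that $1-q$ is comparable to $\lambda'-\lambda$. The numbers $y_k=e^{\mu k}D(k)=a-a'q^k$ satisfy
$$|y_k-(a-a')|\le a'k(1-q),\qquad y_{k+1}-qy_k=a(1-q).$$
The first relation gives the upper bound in (13). The second bounds $1-q$ by $C(|y_k|+|y_{k+1}|)$, and the first then bounds $|a-a'|$. This gives the lower bound.

Now suppose that the theorem fails for some $\eta>0$. Then along a sequence $n\to\infty$ there are pairs of fits of degree $o(\ell)$ and tolerance $e^{o(\ell)}$ that violate the conclusion. Define $D_A$, $\mu_A$ and $\delta_A$ from the two fits as above. There are cells $A_0$ with
$$\delta_{A_0}\ge\Delta n^\eta\ge e^{-(\beta-\eta)\ell}.$$

By (6) and the Arzelà–Ascoli argument, we may pass to a subsequence along which the step functions $(\lambda_A)$ and $(\lambda'_A)$ converge uniformly. Their limits, denoted by $\lambda$ and $\lambda'$ in this proof, are continuous and non-constant. We may also assume $x_{A_0}\to x_0$. Put $\mu=\lambda\wedge\lambda'$, $\mu_0=\mu(x_0)$ and $E_k=P'_k-P_k$. By (5),
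$$|D_A(k)-\langle E_k\rangle_A|\le e^{o(\ell)}\big(e^{-\mu_Ak}\vee e^{-\ell}\big)^{1+\beta}.\tag{14}$$
All $o(\ell)$ terms are uniform in $A$. Since $h\le e^{-\beta\ell}$, inequality (8) applies on every fixed dyadic cube, with factor $e^{o(\ell)}$.

*Case 1: $\mu$ is not constant.* By continuity at $(m,\kappa)=(\mu_0,1/\mu_0)$, there are an open interval $J\ni\mu_0$ and numbers $\kappa_1<\kappa_2$ in $(1/(4M),4M)$ such that
$$(1+\beta)\min(m\kappa_i,1)\ge\beta-\eta/2+\mu_0\kappa_i,\qquad m\in J,\quad i=1,2.$$
Set
$$j_i=\lfloor\kappa_i\ell\rfloor,\qquad z_i=e^{-(\beta-\eta+\mu_0\kappa_i)\ell},\qquad\mathcal E_i=\|E_{j_i}\|+\|E_{j_i+1}\|.$$
In cells with $\mu_A\in J$, the error (14) at levels $j_i$ and $j_i+1$ is at most $z_ie^{-\eta\ell/2+o(\ell)}$. Applying (13) in $A_0$ then gives $\mathcal E_i\ge z_ie^{-o(\ell)}$. These errors are therefore exponentially smaller than $\mathcal E_i$.

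Let $B$ be a fixed dyadic cube on whose closure $\mu$ takes values in $J$. By (8), (14) and (13),
$$\mathcal E_i=e^{o(\ell)}\max_{A\subset B}\delta_Ae^{-\mu_Aj_i},\qquad i=1,2.$$
Dividing these two relations gives
$$\inf_B\mu-o(1)\le\frac{\ln(\mathcal E_1/\mathcal E_2)}{j_2-j_1}\le\sup_B\mu+o(1).$$
The middle term does not depend on $B$. But the range of $\mu$ is a non-degenerate interval containing $\mu_0$. So there are two such cubes on whose closures $\mu$ has disjoint ranges, a contradiction.

*Case 2: $\mu\equiv\mu_0$.* Each of $\lambda$ and $\lambda'$ exceeds $\mu_0$ somewhere, so $\lambda-\lambda'$ takes both signs. Hence $g=|\lambda-\lambda'|$ takes all sufficiently small positive values.

Let $k=\lfloor\ell/\mu_0\rfloor$ and $j\in\{k,k+1,k+2\}$. By (14) and (8), both $|D_A(j)|$ and $\|E_j\|$ are at most $e^{-\ell+o(\ell)}$. By (14) and the second inequality in (7),
$$|E_j(x)-D_A(j)|\le e^{-(1+\beta)\ell+o(\ell)},\qquad x\in A.$$
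The polynomial $U=E_{k+1}^2-E_kE_{k+2}$ has degree $o(\ell)$. For $x\in A$ it differs by at most $e^{-(2+\beta)\ell+o(\ell)}$ from
$$D_A(k+1)^2-D_A(k)D_A(k+2)=a_Aa'_A\,e^{-(\lambda_A+\lambda'_A)k}\big(e^{-\lambda_A}-e^{-\lambda'_A}\big)^2.$$

Let $B$ be a fixed cube on whose closure $0<g<\beta\mu_0$. Since $\lambda+\lambda'=2\mu_0+g$, we obtain
$$\sup_B|U|=\exp\Big\{-\Big(2+\frac{\inf_Bg}{\mu_0}+o(1)\Big)\ell\Big\}.$$
By (7), the left side is $e^{o(\ell)}\|U\|$ for every such $B$. Two such cubes with different values of $\inf_Bg$ give a contradiction. ∎

### Proof of Theorem 2

Here $c$ and $C$ do not depend on $\tau$. We take $\tau$ small, and then $n$ large. Work on the event of Lemma 2, mark the fit provided there with a star, and put $S_A^*(k)=a_A^*e^{-\lambda_A^*k}$. We show that one candidate satisfies (6) and has tolerance at most $n^{C\tau}$.

Let $\Lambda=2(4/r)^d\le2n^{C\tau^3\ln(1/\tau)}$. Since $h\le n^{-c}$, inequality (8) applies to the blocks. By the minimizing property of $\Pi_B$, every polynomial $P$ of degree at most $d$ satisfies
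$$\|\Pi_B(y_A)-P\|\le2\Lambda\max_{A\subset B}|y_A-\langle P\rangle_A|.\tag{15}$$

*Choice of the candidate.* Let $\lambda_+=\max\lambda$. Choose $B_1$ and $B_2$ whose closures contain points where $\lambda=\lambda_+$ and $\lambda=\lambda_+-\tau$, respectively. Such points exist by $(\mathcal H)$, and $\lambda$ varies by at most $\tau^2/16$ on each block. Take $k_2=\lfloor\ell/\lambda_+\rfloor$.

For $A\subset B_1\cup B_2$ and $k_1\le j\le k_2+1$ we have
$$ct\le S_A^*(j)\le Ct^{1-3M\tau}.$$
For these cells and levels, the residuals of the starred fit in (5), divided by any of these values $S^*_{A'}(j)$, are therefore at most $\zeta_0:=\Delta n^{C\tau}$.

*One transfer.* Define
$$\zeta(B)=\max_{A\subset B,\ j\in\mathcal K}|S_A(j)/S_A^*(j)-1|.$$
Consider one of the two transfers, from $B$ to $B'$ at level $k$, and put $g=\sup_{B'}\lambda-\inf_B\lambda$. By (15) with $P=P_j^*$, the new values $S_A(k)$ and $S_A(k+1)$ have relative errors at most $C\Lambda(\zeta(B)e^{gk}+\zeta_0)$.

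The logarithm of $S_A(j)/S_A^*(j)$ is affine in $j$, and $|j-k|\le4M\ell$ on $\mathcal K$. Hence, with $\Lambda'=C\ell\Lambda$, the transfer succeeds and
$$\zeta(B')\le\Lambda'\big(\zeta(B)e^{gk}+\zeta_0\big),\tag{16}$$
provided that the right side is at most 1.

*Contraction.* The first transfer has $g\le-\tau+\tau^2/8$, and the second has $g\le\tau+\tau^2/16$. Since $k_1\le(1-\tau)k_2$,
$$(-\tau+\tau^2/8)k_2+(\tau+\tau^2/16)k_1\le-\tau^2k_2/2\le-c\tau^2\ln n.$$
For small $\tau$ we have $\Lambda'^2n^{-c\tau^2}\to0$. One round therefore replaces a bound $\zeta\le1$ on $\zeta(B_1)$ by
$$\zeta/e+\zeta_1,\qquad\text{where }\zeta_1=2\Lambda'^2e^{2\tau k_1}\zeta_0\le\Delta n^{C\tau}=o(1).$$
The proviso in (16) holds for the first transfer because $\Lambda'(e^{-\tau k_2/2}+\zeta_0)\to0$. It holds for the second because $1/e+\zeta_1\le1$.

Initially $\zeta(B_1)=1$. After Step 2, therefore,
$$\zeta(B_1)\le1/n+2\zeta_1\le\Delta n^{C\tau}.$$

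*Steps 3 and 4.* For $k\in\mathcal K$ put $m_k=e^{-\lambda_+k}\vee t$. On $B_1$ we have $e^{-\lambda_A^*k}\le n^{C\tau}m_k$. Also $\Delta m_k\le m_k^{1+\beta}$. So (15) gives
$$\|P_k-P_k^*\|\le n^{C\tau}m_k^{1+\beta}.$$
Since $\lambda_A^*\le\lambda_+$ in every cell of $\mathcal X$, the starred pairs satisfy (5) with the polynomials $P_k$ and $W=n^{C\tau}$. Rounding a pair to the grid changes $S_A^*(k)$ by a relative amount at most $C\ell/n\le\Delta$. Hence the pairs chosen in Step 4 also satisfy (5) with $W=n^{C\tau}$.

Compare the chosen pair and the starred pair by (13), at $k=\lceil\ell/(\lambda_A\wedge\lambda_A^*)\rceil$. Both satisfy (5) with the same polynomials, so
$$|\lambda_A-\lambda_A^*|\le C\ell n^{C\tau}\Delta=o(1/\ln n).$$
Together with $(\mathcal H)$, this shows that the candidate satisfies (6).

*Conclusion.* The selected candidate and the starred fit are both fits of degree $\tau^3\ln n$ and tolerance $n^{C\tau}$. For small $\tau$, Theorem 1 applies with $\eta/2$ in place of $\eta$. With $(\mathcal H)$ and $h^s\le\Delta$, it gives $\|\hat\gamma_n-\gamma\|\le C\Delta n^{\eta/2}$. The exceptional event contributes at most $2M/n\le2M\Delta$ to the expectation. ∎

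### Proof of Proposition 1

The proof of Theorem 2 uses the data only through the fit provided by Lemma 2, so it suffices to produce such a fit. Let $\varphi_n$ be the density of $\sigma_nZ$. Then
$$\mathbb E\widehat H_A(k)=\big\langle(1-w)b\,\bar F(e^k;\cdot)+g_k\big\rangle_A,\qquad g_k(x)=w\,\mathbb E\big[\varphi_n(x-\widetilde X)\mathbf 1\{\widetilde Y>e^k\}\big].$$

For large $n$ we have $\sigma_n^{-p}\le(\ln n)^{p/2}$, so $0\le g_k\le\epsilon(\ln n)^{p/2}$. By Fourier inversion, the $m$th directional derivatives of $\varphi_n$ are bounded by
$$\sigma_n^{-p-m}\,\mathbb E|Z_1|^m\le\sigma_n^{-p-m}\sqrt{m!}.$$
As in (11), $g_k$ is then within $(\ln n)^{p/2}n^{-2}\le1/n$ of a polynomial of degree at most $\tau^3\ln n$.

Take $a_A=\langle(1-w)bC_F\rangle_A\in[M^{-3},M^2]$. The proof of Lemma 2 now applies without conditioning, with Bernstein's inequality for binomial counts and $nh^p$ in place of $N_A$. The resulting tolerance is $C(\ln n)^{1+p/4}\le(\ln n)^{p+2}$. ∎

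### Proof of Theorem 3

Both lower bounds use a Pareto law whose index changes at a high level, in the tradition of Hall and Welsh (1984). Let $X$ be uniform and $T>0$, and set
$$\bar F(e^z;x)=\exp\{-\lambda_*(x)z+v(x)(z-T)_+\},\qquad z\ge0,\tag{17}$$
where $5/8\le\lambda_*\le1$ and $0\le v\le c_\beta e^{-\beta T}$. Then $\lambda=\lambda_*-v\in[1/2,1]$ and $C_F=e^{-vT}$. The ratio in $(\mathcal R)$ equals $e^{v(T-z)_+}$. Since $ue^{-u}\le1/e$,
$$v(T-z)_+\le e^{-\beta z}/(2e)\le e^{-\beta\lambda z}/5.$$
Hence $(\mathcal R)$ holds.

We use the following two-point bound. If two models have tail indices at $x_0$ that differ by at least $\delta$, and their sample laws are within total variation distance $1/2$, then the minimax risk at $x_0$ is at least $\delta/4$. This follows by integrating the triangle inequality against the minimum of the two densities.

Fix $x_0\in\mathcal X$. Take $T=\ell$ and $\lambda_*(x)=1-\frac12(|x-x_0|-\frac14)_+$, and compare
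$$v_0=0,\qquad v_1(x)=(c_0\Delta-|x-x_0|^s)_+,\qquad0<c_0\le c_\beta.$$
The support of $v_1$ lies in $\{|x-x_0|<1/4\}$, where $\lambda_*=1$. Both functions $\lambda$ have oscillation at least $1/8$ and satisfy $(\mathcal H)$.

In both models let $w\equiv\epsilon$, and let the logarithm of an outlier be $T$ plus a standard exponential variable. The conditional densities of $\ln Y$ agree below $T$, and everywhere if $v_1(x)=0$. On the support of $v_1$, their $\chi^2$-divergence is
$$\frac{(1-\epsilon)^2t^2}{(1-\epsilon)t+\epsilon}\cdot\frac{v_1^2}{1-2v_1}\le\frac{2c_0^2\Delta^2t^2}{t\vee\epsilon}.$$
This support has volume at most $2^p\Delta^{p/s}$. By (4), the divergence for one observation is at most $2^{p+1}c_0^2/n$.

For small $c_0$, the divergence of the sample laws is thus at most $\exp(2^{p+1}c_0^2)-1\le1$, and their total variation distance is at most $1/2$. The tail indices at $x_0$ differ by at least $c_0\Delta$. ∎

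### Proof of Theorem 4

In (17) take
$$\lambda_*(x)=1-\frac3M(1-\cos x_1),\qquad e^{-(1+\beta-\nu)T}=\epsilon,$$
and compare $v_0=0$ with the constant $v_1=\delta:=c_\beta e^{-\beta T}$. Both models satisfy $(\mathcal R)$ and $(\mathcal H)$, since $3(1-\cos1)>1$. Their tail indices differ by at least $\delta$ everywhere.

The clean densities of the log-response agree below $T$. At $T+u$, $u>0$, their difference is
$$D(u;x_1)=e^{-\lambda_*T}\big[(\lambda_*-\delta)e^{-(\lambda_*-\delta)u}-\lambda_*e^{-\lambda_*u}\big].$$
This function is entire and $2\pi$-periodic in $x_1$. For real $x_1$ it integrates to zero in $u$.

On the strip $|\operatorname{Im}x_1|\le\alpha+2$ we have $|\lambda_*-1|\le3e^{\alpha+2}/M\le\nu$. For complex $\lambda$ with $|\lambda-1|\le1/2$,
$$|\partial_\lambda(\lambda e^{-\lambda u})|\le(1+3u/2)e^{-u/2}\le3e^{-u/4}.$$
Hence $|D|\le3\delta e^{-(1-\nu)T}e^{-u/4}=3c_\beta\epsilon e^{-u/4}$ on the strip. Shifting the contour shows that the Fourier coefficients of $D$ in $x_1$ satisfy
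$$|D_j(u)|\le3c_\beta\epsilon\,e^{-u/4}e^{-(\alpha+2)|j|},\qquad\int_0^\infty D_j(u)\,du=0.\tag{18}$$

Define the real function
$$D^*(u;z)=\sum_{|j|\le\ln n}\frac{D_j(u)}{\chi(j)}e^{ijz},\qquad z\in\mathbb R.$$
By (18), $|D^*|\le4c_\beta\epsilon e^{-u/4}\le\frac\epsilon4e^{-u/4}$. Thus
$$q_1(u)=\tfrac14e^{-u/4},\qquad q_0(u;z)=q_1(u)+\frac{1-\epsilon}{\epsilon}D^*(u;z)$$
are probability densities on $u>0$. In model $i$, take $w_0\equiv\epsilon$ and let the outlier be $e^{T+u}$, with $u$ drawn from $q_i$ and $z$ the first coordinate of $X+\xi$.

We have $\mathbb ED^*(u;x_1+\xi_1)=\sum_{|j|\le\ln n}D_j(u)e^{ijx_1}$. The observed conditional densities therefore differ by
$$(1-\epsilon)\sum_{|j|>\ln n}D_j(u)e^{ijx_1}.$$
By (18), this has $L^1$ norm at most $2n^{-2}$. The sample laws are within total variation distance $1/n\le1/2$, and the two-point bound gives the first claim.

If the bound on $\chi$ holds for all $j$, sum over all $j$ in $D^*$. The two observed laws then coincide.

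Finally, if constant tail indices are allowed, take $\lambda_*\equiv1$, $\nu=0$ and $D^*=D$. The observed laws again coincide, and the outliers do not depend on the covariate. ∎

### Proof of Corollary 1

In case (i), for every $\theta>0$ and all large $n$,
$$\chi(c_\theta\ln n)=n^{-c_\theta^2\sigma_n^2\ln n/2}\le n^{-3}.$$
Lemma 1 and Theorems 2 and 3 give $c\Delta_n\le R_n\le\Delta_nn^\eta$ for every $\eta>0$ and all large $n$. For fixed $\epsilon>0$ this is (9).

In case (ii), there is $\alpha$ such that $\sigma_n^2\ln n\le2\alpha$ for infinitely many $n$. For these $n$ and $1\le j\le\ln n$, we have $\chi(j)=e^{-\sigma_n^2j^2/2}\ge e^{-\alpha j}$. Theorem 4 applies as soon as $M\ge4e^{\alpha+4}\vee(1-\epsilon)^{-1}$. ∎

### Proof of Corollary 2

The function $\chi$ is positive and non-increasing on $[0,\infty)$. If (10) holds as a limit, then for each $\theta$ the hypothesis of Lemma 1 holds for all large $n$, and (9) follows as above.

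Suppose only that (10) holds. Fix $\eta$ small enough that $\Delta_nn^\eta\to0$, a corresponding $\tau$, and $\theta=\tau^3$. Choose $\omega_i\to\infty$ with $\omega_i^{-1}\ln\chi(\omega_i)\to-\infty$, and let $n_i$ be the least integer with $c_\theta\ln n_i\ge\omega_i$. Then
$$\chi(c_\theta\ln n_i)\le\chi(\omega_i)\le n_i^{-3}$$
for large $i$. So $R_{n_i}\to0$ by Lemma 1 and Theorem 2. The model does not depend on $n$, so $R_n$ is non-increasing, and $R_n\to0$.

If (10) fails, there is $\alpha\ge0$ with $\chi(j)\ge e^{-\alpha j}$ for all $j\ge1$. Theorem 4 then applies for all large $M$. ∎
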